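# Gaps in the stable orders of Hölder strong metric subregularity and their consequences for inexact Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an order of Hölder strong metric subregularity *stable* at a solution of $0\in f(x)+F(x)$ if it holds at all nearby solutions after every sufficiently small smooth change of $f$. In finite dimensions, with $f$ of class $C^\infty$ and $F$ definable in an o-minimal structure, we prove that the set of stable orders is empty, $(0,\infty)$, or $(0,1/m]$ for a positive integer $m$. It is nonempty exactly when solutions remain isolated under perturbation. Stability of the order $1/m$ is characterized through the Taylor polynomial of degree $m$, and it implies estimates that are uniform in the perturbation. Without definability, in arbitrary Banach spaces, a mapping with a continuous single-valued local inverse has a stable order greater than $1/2$ only if it is strongly regular. In the definable setting, we also find the exact order of convergence that an inexact Newton method of any given degree retains under perturbation, provided that its tolerance exceeds the Taylor remainder.

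*2020 Mathematics Subject Classification.* Primary: 49J53, 49M15; Secondary: 90C31, 03C64.

*Key words and phrases.* Generalized equation, Hölder strong metric subregularity, perturbation stability, definable mapping, inexact Newton method.

## 1. Introduction

This paper concerns the generalized equation
$$0\in f(x)+F(x),\tag{1}$$
where $f:X\to Y$ is single-valued, $F:X\rightrightarrows Y$ is set-valued, and $X,Y$ are Banach spaces. Dontchev and Rockafellar [7] introduced for it the inexact Newton method
$$\big(f(x_k)+Df(x_k)(x_{k+1}-x_k)+F(x_{k+1})\big)\cap R_k(x_k,x_{k+1})\ne\emptyset .\tag{2}$$
Ouyang and Li [14] analyzed (2) when $f+F$ is Hölder strongly metrically subregular of order $p$ at a solution and $Df$ is Hölder calm of order $q$. Under suitable bounds on $R_k$ and the moduli, sequences that stay near the solution converge with order $p(1+q)\ge1$. For smooth $f$, every $p>1/2$ thus yields superlinear convergence.

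The data of (1) are rarely known exactly, so one wants to know whether such a hypothesis survives a small change of $f$. Order one does, as long as the reference point remains a solution [6]. Its persistence at neighboring points was studied by Gfrerer and Outrata [10]. Orders $p\ge1$ at a fixed reference point are treated in [12]. The Hölder perturbation theorems in [5, 14] require the perturbation to vanish to order at least $1/p$ at the reference point, and a similar requirement appears in recent work on higher-order openness [16]. For $p<1$ this excludes even linear perturbations, and [14, Example 2.7] shows that a linear perturbation can destroy every order.

We determine which orders survive all small smooth perturbations, at all nearby solutions. Suppose that the spaces are finite-dimensional, $f$ is $C^\infty$, and $F$ is semialgebraic or, more generally, definable. Our main result, Theorem 2.8, gives the following for every integer $m\ge1$.

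> *If some order $p>1/(m+1)$ is stable, then the order $1/m$ is stable.*

The hypothesis involves no uniformity. In the conclusion the constant is independent of the perturbation, and the nearby points with residual at most $\varepsilon$ lie in a bounded number of balls of radius $O(\varepsilon^{1/m})$. By contrast, the best order of a single semialgebraic mapping can be any positive rational number; see [11] for explicit exponents for polynomial systems.

The same gaps occur for non-strong Hölder subregularity when $\dim\operatorname{gph}F\le\dim Y$, and there are corresponding gaps for Łojasiewicz exponents. Definability cannot be dropped. The first gap, however, persists in arbitrary Banach spaces for mappings with a continuous local inverse, and for all maximal monotone operators on Hilbert spaces. For these mappings, stability of an order $p>1/2$ is equivalent to Robinson's strong regularity [15] (Theorem 2.14).

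The closest earlier work is Nekhoroshev's [13], revisited by Barbieri [2]. For smooth single-valued mappings, it derives stable power-type lower bounds from the condition that a jet avoids the closure of the jets vanishing to high order along a curve. Our criterion is a set-valued form of that idea, and the derivative bounds in Lemma 2.6 use a device familiar from Yomdin's parametrization theorem [17]. To our knowledge, the gap theorems, the characterization for set-valued mappings and the covering estimate are new.

Section 2 develops the stability theory. Section 3 applies it to inexact Newton methods.

## 2. Stability of Hölder strong metric subregularity

We write $B(x,\delta)$ for an open ball, $B_Y$ for the closed unit ball of $Y$, and $d(x,\emptyset)=+\infty$. Throughout, $G:=f+F$ and $\bar x$ solves (1). For a perturbation $g:X\to Y$, put
$$\rho_g(x):=d\big(0,G(x)+g(x)\big),\qquad \|g\|_{N,\delta}:=\max_{0\le a\le N}\ \sup_{x\in B(\bar x,\delta)}\|D^ag(x)\|.$$
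A *zero* of $G+g$ is a point $z$ with $0\in G(z)+g(z)$.

**Definition 2.1.** Let $p>0$. The mapping $G$ is *(Hölder) strongly subregular of order $p$* at a zero $z$, with constant $\kappa$, if
$$\|x-z\|\le\kappa\, d(0,G(x))^p\quad\text{for all $x$ near $z$}.$$
It is *subregular of order $p$* at $z$ if this holds with $d(x,G^{-1}(0))$ on the left.

**Definition 2.2.** The order $p$ is *stable* for $G$ at $\bar x$ if there are $N\in\mathbb N$ and $\delta>0$ such that, for every $C^\infty$ mapping $g$ with $\|g\|_{N,\delta}<\delta$, the mapping $G+g$ is strongly subregular of order $p$ at each of its zeros in $B(\bar x,\delta)$.

The constant and the neighborhood may depend on $g$ and on the zero. If an order is stable, so is every smaller one.

From here through Corollary 2.12, $X=\mathbb R^n$, $Y=\mathbb R^\ell$, and $\operatorname{gph}F$ is definable in a fixed o-minimal expansion of the real field. The graph need not be closed. We use the following standard facts [8].

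- Definable choice and curve selection hold.
- For each $k$, a definable function of one variable is piecewise $C^k$ and piecewise monotone.
- The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components.
- Dimension is additive over fibers of constant dimension, and $\dim(\operatorname{cl}E\setminus E)<\dim E$ for nonempty definable $E$.

The Euclidean norm is $\|\cdot\|$ and the maximum norm is $|\cdot|$. Let $\mathcal P_m$ be the space of polynomial mappings $\mathbb R^n\to\mathbb R^\ell$ of degree at most $m$, normed by the largest absolute value of a coefficient. The Taylor polynomial of degree $m$ of $h$ at $z$ is $T^m_zh$. The class $C^{m,q}$ consists of the $C^m$ mappings whose $m$th derivative is locally Hölder continuous with exponent $q\in(0,1]$.

**Definition 2.3.** Let $m\ge0$. An *$m$-arc* is a definable $C^{m+1}$ curve $s\mapsto(\xi(s),\eta(s))\in\operatorname{gph}F$, defined near $s=0$, such that $\xi_i(s)=\xi_i(0)+s$ for some coordinate $i$. The set $A_m$ consists of the pairs $(z,P)\in\mathbb R^n\times\mathcal P_m$ for which some $m$-arc satisfies
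$$\xi(0)=z,\qquad P(\xi(s))+\eta(s)=O(|s|^{m+1}).$$

The closure of $A_m$ obstructs stability.

**Proposition 2.4.** *Let $m\ge0$, let $f$ be of class $C^{m,q}$, and suppose that $(\bar x,T^m_{\bar x}f)\in\operatorname{cl}A_m$. Then there are arbitrarily small $g\in\mathcal P_m$, and $m$-arcs with $\xi(0)$ arbitrarily close to $\bar x$, such that*
$$w(s):=(f+g)(\xi(s))+\eta(s)=O(|s|^{m+q}).\tag{3}$$
*Consequently no order $p>1/(m+q)$ is stable.*

*Proof.* Take $(z,P)\in A_m$ close to $(\bar x,T^m_{\bar x}f)$ and put $g:=P-T^m_zf$. Then $g$ is small, and $(f+g)(x)-P(x)=O(\|x-z\|^{m+q})$. This gives (3). Thus $z$ is a zero of $G+g$ and $\rho_g(\xi(s))=O(|s|^{m+q})$, whereas $\|\xi(s)-z\|\ge|s|$. ∎

To show that there is no other obstruction, we need three lemmas.

**Lemma 2.5.** *Given $m\ge1$ and $K>0$, there is $C$ with the following property. Let $r\in(0,1]$ and $\varepsilon>0$. Let $\xi,w$ be $C^{m+1}$ curves in $\mathbb R^n,\mathbb R^\ell$ with $\xi_i(s)=\xi_i(0)+s$, $\|\xi(0)\|\le K$, and*
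$$\|\xi^{(a)}(0)\|\le Kr^{1-a}\ \ (1\le a\le m),\qquad \|w^{(a)}(0)\|\le\varepsilon r^{m-a}\ \ (0\le a\le m).$$
*Then some $Q\in\mathcal P_m$ satisfies $\|Q\|\le C\varepsilon$ and $Q(\xi(s))=w(s)+O(|s|^{m+1})$. If $\ell=n$, then $Q$ can be chosen to be a gradient.*

*Proof.* First let $r=1$ and $\xi(0)=0$. Let $W$ and $\Xi$ be the Taylor polynomials of degree $m$ of $w$ and $\xi$ at $0$. Then $Q(x):=W(x_i)$ has the required properties. To obtain a gradient, set
$$\pi(x):=\int_0^{x_i}\langle W(s),\Xi'(s)\rangle\,ds+\langle W(x_i),x-\Xi(x_i)\rangle .$$
Its coefficients are $O(\varepsilon)$, and
$$\nabla\pi(x)=W(x_i)+\langle W'(x_i),x-\Xi(x_i)\rangle e_i .$$
Hence $\nabla\pi(\xi(s))=w(s)+O(|s|^{m+1})$, and we take $Q:=T^m_0\nabla\pi$.

In general, apply this case to $(\xi(rs)-\xi(0))/r$ and $w(rs)/r^m$. If $\widetilde Q$ is the resulting polynomial, put $Q(x):=r^m\widetilde Q((x-\xi(0))/r)$. Its coefficients are $O(\varepsilon)$ because $r\le1$ and $\deg\widetilde Q\le m$. ∎

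The next lemma produces the gap. It turns a small residual of order $m$ at one scale into a residual of order $m+1$ at a nearby point.

**Lemma 2.6.** *For $m\ge1$ there is $C>0$, depending only on $F$, $m$ and $\bar x$, with the following property. Let $|z-\bar x|\le1$, $P\in\mathcal P_m$, $r\in(0,1]$ and $\varepsilon>0$. Suppose that for every $\sigma\in[r,2r]$ there is $x$ with*
$$|x-z|=\sigma,\qquad d(0,P(x)+F(x))<\varepsilon r^m .$$
*Then some $(z',P')\in A_m$ satisfies $|z'-z|\le2r$ and $\|P'-P\|\le C\varepsilon$. If $\ell=n$, then $P'-P$ can be chosen to be a gradient.*

*Proof.* The tuples $\alpha=(z,P,r,\varepsilon)$ satisfying the hypothesis form a definable set. Choose $(x(t),y(t))\in\operatorname{gph}F$ for $t\in[1,2]$, definably in $(\alpha,t)$, with $|x(t)-z|=tr$ and $\|P(x(t))+y(t)\|<\varepsilon r^m$. All components of
$$\phi(t):=\left(\frac{x(t)-z}{r},\ \frac{P(x(t))+y(t)}{\varepsilon r^m}\right)$$
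are bounded by $2$ in absolute value.

After finitely many points are removed, $(1,2)$ splits into intervals on each of which the following hold:

- $\phi$ is $C^{m+1}$;
- every derivative of order $1,\dots,m+1$ of every component has constant sign, possibly zero;
- $x_i(t)-z_i=\pm tr$, with fixed $i$ and fixed sign.

The number of intervals is at most some $J$ independent of $\alpha$. Choose one of length at least $1/J$, and let $t_0$ be its midpoint.

Let $u$ be a component of $\phi$ and let $1\le a\le m$. Suppose that $|u^{(a-1)}|\le c$ on a subinterval. Since $u^{(a)}$ has constant sign and $|u^{(a)}|$ is monotone, integration gives $|u^{(a)}(t)|\le2c/h$ whenever $t$ is farther than $h$ from both ends of that subinterval. Apply this $m$ times with $h=1/(2(m+1)J)$. All derivatives of $\phi$ of order at most $m$ at $t_0$ are then bounded independently of $\alpha$.

The curve $(\xi(s),\eta(s)):=(x,y)(t_0\pm s/r)$ is an $m$-arc. With $w:=P\circ\xi+\eta$, it satisfies the hypotheses of Lemma 2.5, with a fixed $K$ and with $\varepsilon$ multiplied by a fixed constant. Take $z':=\xi(0)$ and $P':=P-Q$. ∎

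A *dyadic interval* is an interval $[2^j,2^{j+1})$ with $j\in\mathbb Z$.

**Lemma 2.7.** *Let $Z\subset\mathbb R^n$ be finite. Suppose that for each $z\in Z$ the numbers $|x-z|$, $x\in Z\setminus\{z\}$, lie in at most $J$ dyadic intervals. Then $Z$ has at most $4^{nJ}$ elements.*

*Proof.* We use induction on $J$, the case $J=0$ being clear. Suppose that $Z$ has diameter $D>0$ in the maximum norm. Split $Z$ into at most $4^n$ pieces of diameter at most $D/4$. Each $z\in Z$ is at distance at least $D/2$ from some point of $Z$. The dyadic interval containing that distance contains no number less than or equal to $D/4$. So every piece satisfies the hypothesis with $J-1$. ∎

**Theorem 2.8.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^\ell$ be definable, let $m\ge1$ be an integer, and let $f$ be of class $C^{m,q}$ with $q\in(0,1]$. The following are equivalent.*

(i) *Some order $p$ with $p(m+q)>1$ is stable at $\bar x$.*

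(ii) *$(\bar x,T^m_{\bar x}f)\notin\operatorname{cl}A_m$.*

(iii) *There are $\kappa>0$ and $M\in\mathbb N$ such that, for all sufficiently small $\delta>0$ and all $C^m$ mappings $g$ with $\|g\|_{m,\delta}<\delta$:*

- (a) *$G+g$ is strongly subregular of order $1/m$, with constant $\kappa$, at each of its zeros in $B(\bar x,\delta)$;*
- (b) *for every $\varepsilon\ge0$, the set $\{x\in B(\bar x,\delta):\rho_g(x)\le\varepsilon\}$ is covered by $M$ closed balls of radius $\kappa\varepsilon^{1/m}$.*

(iv) *The order $1/m$ is stable at $\bar x$.*

*Let $\Delta:=\min\{1,d((\bar x,T^m_{\bar x}f),A_m)\}$, computed in the norm $\max\{|z|,\|P\|\}$. In* (iii) *one can take $\kappa=C_0\Delta^{-1/m}$, with $C_0$ and $M$ depending only on $F$, $m$ and $\bar x$.*

*Proof.* Proposition 2.4 gives (i)⇒(ii), and (iii)⇒(iv)⇒(i) is immediate.

Assume (ii). Put $\bar P:=T^m_{\bar x}f$ and $c:=\Delta/(2^{m+1}C)$, with $C$ from Lemma 2.6. For $|z-\bar x|<\Delta/2$ and $\|P-\bar P\|<\Delta/2$, define
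$$I(z,P):=\big\{|x-z|:\ 0<|x-z|\le\Delta/2,\ \ d(0,P(x)+F(x))<c|x-z|^m\big\}.$$
This set contains no interval $[r,2r]$. Otherwise Lemma 2.6, with $\varepsilon=2^mc$, would give a point of $A_m$ at distance less than $\Delta$ from $(\bar x,\bar P)$. Each component of $I(z,P)$ therefore meets at most two dyadic intervals. These sets form a definable family in $(z,P,c,\Delta)$. Hence $I(z,P)$ meets at most $J$ dyadic intervals, where $J$ depends only on $F$ and $m$.

Let $\delta\le\Delta/4$ be sufficiently small, let $\|g\|_{m,\delta}<\delta$, and let $x,z\in B(\bar x,\delta)$. By Taylor's formula and the continuity of the derivatives of $f$, the polynomial $P:=T^m_z(f+g)$ satisfies
$$\|P-\bar P\|<\Delta/2,\qquad\|(f+g)(x)-P(x)\|\le\tfrac c2|x-z|^m .$$
Thus, for every $z\in B(\bar x,\delta)$, the set
$$\big\{|x-z|:\ x\in B(\bar x,\delta),\ \rho_g(x)<\tfrac c2|x-z|^m\big\}\tag{4}$$
is contained in $I(z,P)$, and so lies in at most $J$ dyadic intervals.

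In particular, (4) is bounded away from $0$. This proves (a) with $\kappa:=\sqrt n\,(2/c)^{1/m}$.

For (b), consider finite subsets $Z$ of $\{x\in B(\bar x,\delta):\rho_g(x)\le\varepsilon\}$ such that $|x-z|>(2\varepsilon/c)^{1/m}$ for distinct $x,z\in Z$. For each $z\in Z$ these distances belong to (4). By Lemma 2.7, $Z$ has at most $M:=4^{nJ}$ elements. The points of a largest such $Z$ are the centers of the required balls. ∎

For $m=1$, the inequality in (i) is the condition $p(1+q)>1$ for superlinear convergence in [14]. So, for definable $F$ and $f$ of class $C^{1,q}$, that condition is stable only if order one is stable.

The criterion (ii) is effective for semialgebraic $F$. Let $W_m$ be the definable set of pairs $(z,P)$ such that $z$ is a zero of $P+F$ at which strong subregularity of order $1/m$ fails. The theorem gives $A_m\subset W_m\subset\operatorname{cl}A_m$. Hence $\operatorname{cl}A_m=\operatorname{cl}W_m$, which quantifier elimination computes in the semialgebraic case.

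There is also a *gradient version*. Suppose that $\ell=n$ and $f$ is a gradient. Allow only gradients as perturbations, and replace $A_m$ by the set $A_m^\nabla$ of those of its pairs in which $P$ is a gradient. Taylor polynomials of gradients are gradients. By the last assertion of Lemma 2.6, Proposition 2.4 and Theorem 2.8 then hold with the same proofs.

We say that $G$ is *vertical* at $\bar x$ if its graph near $(\bar x,0)$ is contained in $\{\bar x\}\times Y$.

**Corollary 2.9.** *Let $F$ be definable and let $f$ be of class $C^\infty$.*

(i) *If $G$ is vertical at $\bar x$, every order is stable. Otherwise the set of stable orders is empty or equals $(0,1/m]$ for a positive integer $m$.*

(ii) *Some order is stable if and only if there are $N,\delta$ such that, for every $C^\infty$ mapping $g$ with $\|g\|_{N,\delta}<\delta$, all zeros of $G+g$ in $B(\bar x,\delta)$ are isolated.*

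(iii) *If $G+g$ has at most $\mu$ zeros in a fixed neighborhood of $\bar x$ for all small $g\in\mathcal P_\mu$, then the order $1/\mu$ is stable.*

*Proof.* (i) In the vertical case, for small $\delta$ and $\|g\|_{0,\delta}<\delta$, we have $\rho_g\ge\delta$ on $B(\bar x,\delta)\setminus\{\bar x\}$. So every order is stable.

Otherwise, curve selection gives a definable curve in $\{(x,y)\in\operatorname{gph}F:x\ne\bar x\}$ tending to $(\bar x,-f(\bar x))$. Near its end, some coordinate of $x$ is a $C^1$ parameter. Therefore
$$(\bar x,T^0_{\bar x}f)\in\operatorname{cl}A_0,\tag{5}$$
and Proposition 2.4 excludes all orders $p>1$. If $p\le1$ is stable, Theorem 2.8 with $q=1$ shows that $1/\lfloor1/p\rfloor\ge p$ is stable. Take the least $m$ for which $1/m$ is stable.

(ii) Necessity is clear. Suppose that no order is stable, and fix $N\ge1$ and $\delta>0$. Theorem 2.8 and Proposition 2.4, with $m=N$, give a small polynomial $g$ and an arc with $w(s)=O(|s|^{N+1})$.

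Outside a countable set of parameters $s_0$, the curve $w$ is, for each $k$, of class $C^k$ in some neighborhood of $s_0$. Choose such an $s_0$ so close to $0$ that $w^{(a)}(s_0)$ is small for $a\le N$. Borel's construction gives a $C^\infty$ curve $W_1$ with the same Taylor series at $s_0$ as $w$. It can be made small in $C^N$ on any prescribed bounded interval.

Take a smooth function $\zeta$ supported in $(-1/4,1/4)$ with $\zeta(0)=1$, and put
$$W(s):=W_1(s)+\sum_{j\ge j_0}(w-W_1)(s_0+2^{-j})\,\zeta\big(2^j(s-s_0)-1\big).$$
The coefficients decay faster than every power of $2^{-j}$. Hence $W$ is $C^\infty$, and it is small in $C^N$ when $j_0$ is large. For the perturbation $g(x)-W(x_i-\xi_i(0))$, the points $\xi(s_0)$ and $\xi(s_0+2^{-j})$, $j\ge j_0$, are all zeros. So $\xi(s_0)$ is not isolated.

(iii) If $1/\mu$ is not stable, we obtain a small $g\in\mathcal P_\mu$ and an arc with $w(s)=O(|s|^{\mu+1})$. The Lagrange polynomial $W$ of $w$ at the nodes $0,\sigma,\dots,\mu\sigma$ has coefficients $O(\sigma)$. For small $\sigma>0$, the perturbation $g(x)-W(x_i-\xi_i(0))$ produces $\mu+1$ zeros near $\bar x$. ∎

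Part (ii) holds also in structures containing the exponential function, where an isolated zero need not have any Hölder order.

**Example 2.10.** Let $f=0$, $\bar x=0$ and $F(x)=|x|^\beta$ on $\mathbb R$, where $\beta>1$ is not an integer. The best order at $0$ is $1/\beta$. For $z\ne0$, the only $P$ with $(z,P)\in A_j$ is $-T^j_zF$. As $z\to0$, this polynomial tends to $0$ if $j<\beta$, and its norm tends to infinity if $j>\beta$. In the latter case no $j$-arc passes through the origin. The best stable order is therefore $1/\lceil\beta\rceil$.

The stable order is not always obtained by rounding. Let $F=0$ and $f(x)=(x_1^2,\dots,x_n^2)$, which has order $1/2$ at $0$. Add $-t(x_2,\dots,x_n,0)$ with $t\ne0$. Along the curve $x_1=s$, $x_{i+1}=x_i^2/t$, the residual is $O(s^{2^n})$. On the other hand, by Rouché's theorem in $\mathbb C^n$, small perturbations in $\mathcal P_{2^n}$ produce at most $2^n$ zeros near $0$. By Corollary 2.9(iii), the best stable order is exactly $2^{-n}$.

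The dimension condition in the next result holds when $\ell=n$ and the definable mapping $F$ is single-valued, monotone, or the subdifferential of a lower semicontinuous semialgebraic function; see [9]. The proof adds a generic homogeneous term, as in the theory of sufficient jets [3].

**Corollary 2.11.** *Let $F$ be definable with $\dim\operatorname{gph}F\le\ell$, let $f$ be of class $C^\infty$, and let $p\in(0,1]$. Suppose that Definition 2.2 holds with "subregular" in place of "strongly subregular". Then the order $1/\lfloor1/p\rfloor$ is stable in the strong sense.*

*Proof.* Put $m:=\lfloor1/p\rfloor$ and suppose that $1/m$ is not stable. Take a small $g$ and an arc satisfying (3) with $q=1$. Put $z:=\xi(0)$ and $P:=T^{m+1}_z(f+g)$. The definable set
$$E:=\left\{\left(r,\frac{x-z}{r},\frac{P(x)+y}{r^{m+1}}\right):\ (x,y)\in\operatorname{gph}F,\ r=\|x-z\|>0\right\}$$
has dimension at most $\ell$. So $E_0:=\{(\omega,v):(0,\omega,v)\in\operatorname{cl}E\}$ has dimension at most $\ell-1$.

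For each $(\omega,v)\in E_0$, the equation $H(\omega)=-v$ imposes $\ell$ independent conditions on a homogeneous polynomial mapping $H$ of degree $m+1$. Hence there is an arbitrarily small such $H$ with $(\omega,-H(\omega))\notin E_0$ for all $\omega$.

The point $z$ is an isolated zero of $G+g+H(\cdot-z)$, since a sequence of other zeros tending to $z$ would produce a point $(\omega,-H(\omega))\in E_0$. For small $s$, the distance from $\xi(s)$ to the zero set is thus at least $|s|$. The residual at $\xi(s)$ is still $O(|s|^{m+1})$. As $p(m+1)>1$, subregularity of order $p$ fails at $z$. ∎

Now let $h=\varphi+\psi$, where $\varphi:\mathbb R^n\to\mathbb R$ is $C^\infty$ and $\psi$ is proper, lower semicontinuous and definable. Take $f=\nabla\varphi$ and $F=\partial\psi$, the limiting subdifferential, so that $G=\partial h$. The function $h$ has *Łojasiewicz exponent* $\theta$ at a critical point $z$ if
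$$|h(x)-h(z)|^\theta\le C\,d(0,\partial h(x))$$
for some $C$ and all $(x,h(x))$ near $(z,h(z))$. The exponent is *stable* if there are $N,\delta$ such that $h+u$ has this exponent at all its critical points in $B(\bar x,\delta)$, whenever $u$ is $C^\infty$ and $\|\nabla u\|_{N,\delta}<\delta$.

**Corollary 2.12.** *For such $h$, the set of stable exponents in $[1/2,1)$ is empty or equals $[m/(m+1),1)$ for a positive integer $m$. For each $m\ge1$, the exponent $m/(m+1)$ is stable if and only if the order $1/m$ is stable for $\partial h$ under gradient perturbations.*

*Proof.* By the projection formula [4], $\operatorname{dom}\psi$ is a finite union of definable $C^1$ manifolds on each of which $\psi$ is $C^1$, with gradient equal to the tangential part of every subgradient. So every definable curve $(\xi,\eta)$ in $\operatorname{gph}\partial\psi$ satisfies
$$(\psi\circ\xi)'=\langle\eta,\xi'\rangle\tag{6}$$
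outside a finite set. By the gradient version of Theorem 2.8, it suffices to prove the following two assertions for $m\ge1$.

*If $(\bar x,T^m_{\bar x}f)\in\operatorname{cl}A^\nabla_m$, no exponent below $(m+1)/(m+2)$ is stable.* Take a nearby pair $(z,P)\in A_m^\nabla$ and its arc. Move the base point slightly along the arc, and correct $P$ by Lemma 2.5 with $r=1$. We may then assume that (6) holds near $s=0$.

Write the perturbation in Proposition 2.4 as $\nabla u$. We have $w(s)=s^{m+1}b+o(|s|^{m+1})$ for some vector $b$. Adding a small multiple of $(x_i-z_i)^{m+2}$ to $u$, we arrange that $\langle b,\xi'(0)\rangle\ne0$. By (6), $|(h+u)(\xi(s))-(h+u)(z)|$ is comparable to $|s|^{m+2}$. The subgradient $w(s)$ is $O(|s|^{m+1})$, which proves the assertion.

*If the order $1/m$ is stable under gradient perturbations, the exponent $m/(m+1)$ is stable.* Let $z$ be a nearby critical point of a small perturbation $h+u$. The function $h_0:=\psi+T^{m+1}_z(\varphi+u)$ is definable. We claim that
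$$|h_0(x)-h_0(z)|\le2\|x-z\|\,\|v\|$$
whenever $v\in\partial h_0(x)$ and $(x,v,h_0(x))$ is near $(z,0,h_0(z))$. Otherwise, curve selection gives a definable curve of violating points tending to that triple. Parametrize it by $s=\|x-z\|$. Then $\|x'(s)\|\to1$ as $s\downarrow0$, and $\|v(s)\|$ is nondecreasing for small $s$. Integrating (6) for $h_0$ gives the claimed inequality on the curve, a contradiction.

Now let $v\in\partial(h+u)(x)$ be small, with $(x,(h+u)(x))$ near $(z,(h+u)(z))$. The claim and the estimate $\|x-z\|\le\kappa\|v\|^{1/m}$ give
$$|(h+u)(x)-(h+u)(z)|\le2\|x-z\|\,\|v\|+O(\|x-z\|^{m+2})=O\big(\|v\|^{(m+1)/m}\big).$$
For subgradients bounded away from $0$, the required inequality is trivial. ∎

We now drop definability. The gaps then disappear in general.

**Example 2.13.** Let $\beta>2$ be a noninteger. Choose an even continuous function $u$ such that, near $0$,
$$\tfrac12|x|^{\beta-1}\le u(x)\le2|x|^{\beta-1},$$
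and $u$ is locally piecewise linear with slopes $\pm1$ away from $0$. Put $G(x):=\int_0^xu$. Near $0$, this is a strictly increasing $C^1$ function with $|G(x)|$ comparable to $|x|^\beta$.

Let $g$ be smooth with $|g''|<1/2$. At a nearby zero $z\ne0$ of $G+g$, both one-sided second derivatives are nonzero, so the order $1/2$ holds. If $0$ is a zero, then either $g$ vanishes there to an integer order less than $\beta$, or $g(x)=o(|x|^\beta)$. In both cases the order $1/\beta$ holds. Thus the best stable order of $G$ at $0$ is $1/\beta$.

For $2<\beta<3$, the same argument with first derivatives shows that $u$ itself has best stable order $1/(\beta-1)\in(1/2,1)$.

The function $u$ is not locally invertible, and the next theorem shows that this is unavoidable. A *local inverse* of $G$ is a mapping $S$, defined near $0$, such that $G^{-1}(y)\cap U=\{S(y)\}$ for a fixed neighborhood $U$ of $\bar x$. The mapping $G$ is *strongly regular* if it has a Lipschitz local inverse.

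We use the following theorem of Agronsky, Bruckner, Laczkovich and Preiss [1]: a continuous real function on an interval that agrees with each affine function on only a finite set is convex or concave on some subinterval.

**Theorem 2.14.** *Let $G:X\rightrightarrows Y$ act between Banach spaces, with $0\in G(\bar x)$. Suppose that $G$ has a continuous local inverse, or that $X=Y$ is a Hilbert space and $G$ is maximal monotone. Then some order $p>1/2$ is stable at $\bar x$ if and only if $G$ is strongly regular there.*

*Proof.* Strong regularity persists under $C^1$-small perturbations [6, 15], so it makes order one stable. Conversely, let $p>1/2$ be stable, with $N,\delta$ as in Definition 2.2.

*Step 1: reduction to one variable.* Assume that $S$ is a continuous local inverse. Put $\lambda:=\min\{\delta/2,1/4\}$, and choose $\varepsilon<\delta/2$ with $S(B(0,\varepsilon))\subset B(\bar x,\delta)$. We show that $S$ is $\lambda^{-1}$-Lipschitz on $B(0,\varepsilon)$.

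Suppose that $\lambda\|S(y_1)-S(y_0)\|>b:=\|y_1-y_0\|$ for two points of this ball. Choose $x^*\in X^*$ of norm one with $x^*(S(y_1)-S(y_0))=\|S(y_1)-S(y_0)\|$. For $t\in[0,b]$ and $\beta\in[0,\lambda]$, put
$$v:=\frac{y_1-y_0}{b},\quad x(t):=S(y_0+tv),\quad\phi(t):=x^*(x(t)),\quad\chi_\beta(t):=\beta\phi(t)-t .$$
Given $t_0\in[0,b]$, the affine mapping
$$g(x):=-y_0-\big[t_0+\beta x^*(x-x(t_0))\big]v$$
satisfies $\|g\|_{N,\delta}<\delta$. The point $x(t_0)$ is a zero of $G+g$, and $\rho_g(x(t))\le|\chi_\beta(t)-\chi_\beta(t_0)|$. Stability and the continuity of $x(\cdot)$ give
$$|\phi(t)-\phi(t_0)|\le\kappa\,|\chi_\beta(t)-\chi_\beta(t_0)|^p\quad\text{for $t$ near $t_0$},\tag{7}$$
where $\kappa$ depends on $t_0$ and $\beta$. If the right side vanishes, then $\phi(t)=\phi(t_0)$, and hence $t=t_0$. By compactness, all level sets of each $\chi_\beta$ are finite.

*Step 2: $\chi:=\chi_\lambda$ is strictly increasing on some interval.* Call $[a,a']$ *rising* if $\chi(a)<\chi(t)<\chi(a')$ for all $t\in(a,a')$. Since $\chi(0)<\chi(b)$, a rising interval exists.

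Suppose that the assertion is false. As its level sets are finite, $\chi$ is then nondecreasing on no interval. So each rising interval $[a,a']$ contains points $c<c'$ with $\chi(c)>\chi(c')$. By continuity, $[c',a']$ contains a rising interval with image $[\chi(c'),\chi(c)]$. Iteration yields nonoverlapping intervals $[c_j,c_j']$ for which the compact intervals $[\chi(c_j'),\chi(c_j)]$ are nested. A common point of the latter is a value taken infinitely often, contrary to Step 1.

*Step 3: a point of second-order contact.* On the interval from Step 2, $\phi$ is strictly increasing, and its inverse $\omega$ has all difference quotients in $(0,\lambda)$. By Step 1, $\omega$ agrees with each affine function of slope in $[0,\lambda]$ on a finite set. It agrees with any other affine function at most once.

By [1], $\omega$ is convex or concave on a subinterval. Such a function has a second-order expansion almost everywhere. At an interior point $s_0$ of this kind,
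$$\omega(s)-\omega(s_0)-\beta(s-s_0)=O(|s-s_0|^2)$$
for some $\beta\in[0,\lambda]$. Substituting $t=\omega(s)$ and $t_0=\omega(s_0)$ in (7) gives $|s-s_0|=O(|s-s_0|^{2p})$. This is impossible because $p>1/2$.

*Step 4: the monotone case.* It remains to construct a continuous local inverse. Let $y\in G(z)$ with $\|y\|<\delta$ and $z\in B(\bar x,\delta)$. Stability under constant perturbations gives $\kappa,r>0$ such that $\|x-z\|\le\kappa\,d(y,G(x))^p$ for $\|x-z\|\le r$. Since $G^{-1}(y)$ is convex, it equals $\{z\}$.

Take $y'$ with $r':=\kappa(2\|y'-y\|)^p<r$. The resolvent path $x_t:=(I+t(G-y'))^{-1}(z)$ is continuous for $t>0$, and
$$y'+\frac{z-x_t}{t}\in G(x_t),\qquad\frac{\|z-x_t\|}{t}\le\|y-y'\| .$$
Thus $x_t\to z$ as $t\downarrow0$, and $\|x_t-z\|\le r$ implies $\|x_t-z\|\le r'$. By continuity, the latter bound holds for all $t$. By maximal monotonicity, a weak cluster point of $x_t$ as $t\to\infty$ belongs to $G^{-1}(y')$, and it lies within $r'$ of $z$.

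Applied at $(\bar x,0)$, this gives solutions near $\bar x$ for all small $y'$. Applied at those solutions, it shows that $G^{-1}$ is single-valued and continuous near $0$. ∎

The threshold $1/2$ is sharp. The maximal monotone function $G(x)=x|x|$ is not strongly regular at $0$. Its one-sided second derivatives are $\pm2$ everywhere, so the order $1/2$ is stable.

## 3. Convergence of inexact Newton methods under perturbation

In this section $F:\mathbb R^n\rightrightarrows\mathbb R^\ell$ is definable, $f$ is $C^\infty$, and $G$ is not vertical at $\bar x$. Let $1/m$ be the best stable order given by Corollary 2.9, with $m=\infty$ if no order is stable.

Fix a degree $\nu\ge1$ and constants
$$\gamma>L>\frac{\|D^{\nu+1}f(\bar x)\|}{(\nu+1)!}.\tag{8}$$
For the perturbed function $h=f+g$, consider the method
$$\big(T^\nu_{x_k}h(x_{k+1})+F(x_{k+1})\big)\cap\gamma\|x_{k+1}-x_k\|^{\nu+1}B_Y\ne\emptyset .\tag{9}$$
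For $\nu=1$, this is (2) with $R_k(u,x)=\gamma\|x-u\|^2B_Y$. If $\delta$ is small and $\|g\|_{\nu+1,\delta}<\delta$, then
$$\|h(x)-T^\nu_uh(x)\|\le L\|x-u\|^{\nu+1}\quad\forall x,u\in B(\bar x,\delta).\tag{10}$$
In particular, a step of (9) exists from every point of this ball whenever $h+F$ has a zero in it.

The upper estimate below follows the argument of [14, Theorem 3.2]. Section 2 shows that its exponent is exact.

**Theorem 3.1.** *Under the assumptions of this section, the following hold.*

(i) *Let $m\le\nu$ and $\tau:=(\nu+1)/m$. There are $C,\delta>0$ with the following property. For every smooth $g$ with $\|g\|_{\nu+1,\delta}<\delta$, each zero $z\in B(\bar x,\delta)$ of $G+g$ has a neighborhood $U$ such that every sequence generated by* (9) *and staying in $U$ converges to $z$, with*
$$\|x_{k+1}-z\|\le C\|x_k-z\|^\tau .$$

(ii) *For any $m$, put $\tau:=\max\{1,(\nu+1)/m\}$. There are arbitrarily small $g\in\mathcal P_\nu$, zeros $z$ of $G+g$ arbitrarily close to $\bar x$, and sequences $x_k\to z$ generated by* (9) *such that*
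$$\lim_{k\to\infty}\frac{\|x_{k+1}-z\|}{\|x_k-z\|^\tau}\in(0,\infty).$$

*Proof.* (i) Take $\kappa$ from Theorem 2.8, and choose $\delta$ so that (10) also holds. Write $e_k:=\|x_k-z\|$. By (9) and (10),
$$\rho_g(x_{k+1})\le2\gamma(e_k+e_{k+1})^{\nu+1}.$$
On a small ball $U$ about $z$, strong subregularity gives
$$e_{k+1}\le C\max\{e_k,e_{k+1}\}^\tau,\qquad C:=\kappa(2^{\nu+2}\gamma)^{1/m}.$$
Reduce the radius $r$ of $U$ so that $Cr^{\tau-1}\le1/2$. Then $e_{k+1}\le e_k/2$, and the assertion follows.

(ii) Put $\mu:=\min\{m,\nu+1\}$, so that $\tau=(\nu+1)/\mu$. We have $(\bar x,T^{\mu-1}_{\bar x}f)\in\operatorname{cl}A_{\mu-1}$, by Theorem 2.8 if $\mu\ge2$ and by (5) if $\mu=1$. Proposition 2.4 supplies a small $g$ and an arc with $\|w(s)\|\le K|s|^\mu$. Put $z:=\xi(0)$.

Choose $\theta\in(0,1/2]$ with $K\theta^\mu\le(\gamma-L)2^{-\nu-1}$. For small $s_0>0$, define $s_{k+1}:=\theta s_k^\tau$ and $x_k:=\xi(s_k)$. Then $\|x_{k+1}-x_k\|\ge s_k/2$, and (10) gives
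$$\|T^\nu_{x_k}h(x_{k+1})+\eta(s_{k+1})\|\le K\theta^\mu s_k^{\nu+1}+L\|x_{k+1}-x_k\|^{\nu+1}\le\gamma\|x_{k+1}-x_k\|^{\nu+1}.$$
So the sequence satisfies (9). Finally, $\|\xi(s)-z\|/s\to\|\xi'(0)\|\ge1$ as $s\downarrow0$, which yields the limit. ∎

Thus (9) is locally superlinearly convergent for all nearby problems exactly when $\nu\ge m$. For $\nu=1$ there are only two possibilities. Either convergence is quadratic for all nearby problems, or some arbitrarily close problem admits a sequence that converges only linearly. This statement concerns the tolerance (8); we make no such claim for exact Newton steps.

The neighborhood $U$ in Theorem 3.1 must shrink when two zeros approach each other. The covering estimate of Theorem 2.8 removes this dependence if boundedly many iterates are kept at each step.

Let $m\le\nu$ and $\tau=(\nu+1)/m$. Take $\kappa,M$ from Theorem 2.8, and put $C_1:=2\kappa(2L)^{1/m}$. Start from $X_0=\{x_0\}\subset B(\bar x,\delta)$ and $r_0=2\delta$. Given $X_k$ and $r_k$, let $Z_k$ be the set of $x\in B(\bar x,\delta)$ such that, for some $u\in X_k$,
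$$\|x-u\|\le r_k,\qquad\big(T^\nu_uh(x)+F(x)\big)\cap Lr_k^{\nu+1}B_Y\ne\emptyset .\tag{11}$$
Put $r_{k+1}:=C_1r_k^\tau$, and let $X_{k+1}$ be a maximal subset of $Z_k$ whose mutual distances exceed $r_{k+1}$.

**Theorem 3.2.** *Let $m\le\nu$ and let $\delta$ be sufficiently small. For every smooth $g$ with $\|g\|_{\nu+1,\delta}<\delta$ and every $k$:*

- *$X_k$ has at most $M$ points;*
- *every zero of $G+g$ in $B(\bar x,\delta)$ lies within $r_k$ of $X_k$;*
- *$\rho_g\le2Lr_k^{\nu+1}$ on $X_{k+1}$;*
- *$r_k\le C_1^{-1/(\tau-1)}\,2^{-\tau^k}$.*

*Hence all these zeros are enclosed in at most $M$ balls of radius $\varepsilon$ after $O(\log\log(1/\varepsilon))$ evaluations of Taylor polynomials of $h$, uniformly in $g$.*

*Proof.* The first two assertions hold for $k=0$. Assume them for $k$. By (10) and (11), the set $Z_k$ contains all zeros in the ball, and $\rho_g\le2Lr_k^{\nu+1}$ on $Z_k$. By Theorem 2.8(iii)(b), $Z_k$ is covered by $M$ balls of radius $r_{k+1}/2$. Each contains at most one point of $X_{k+1}$. By maximality, every point of $Z_k$ lies within $r_{k+1}$ of $X_{k+1}$.

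The numbers $a_k:=C_1^{1/(\tau-1)}r_k$ satisfy $a_{k+1}=a_k^\tau$, and $a_0\le1/2$ for small $\delta$. This proves the bound on $r_k$. ∎

Theorem 3.2 counts evaluations only. It does not bound the cost of solving the subproblems (11), which may be nonconvex.

## References

[1] S. Agronsky, A. M. Bruckner, M. Laczkovich and D. Preiss, Convexity conditions and intersections with smooth functions, *Trans. Amer. Math. Soc.*, 289 (1985), 659–677.

[2] S. Barbieri, Semi-algebraic geometry and generic Hamiltonian stability, *Adv. Math.*, 2025.

[3] J. Bochnak, Relèvement des jets, in *Séminaire Pierre Lelong (Analyse) 1970–1971*, Lecture Notes in Math., 275, Springer, 1972.

[4] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.*, 18 (2007), 556–572.

[5] R. Cibulka, A. L. Dontchev and A. Y. Kruger, Strong metric subregularity of mappings in variational analysis and optimization, *J. Math. Anal. Appl.*, 457 (2018), 1247–1282.

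[6] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, Springer, 2009.

[7] A. L. Dontchev and R. T. Rockafellar, Convergence of inexact Newton methods for generalized equations, *Math. Program.*, 139 (2013), 115–137.

[8] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[9] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.*, 26 (2016), 513–534.

[10] H. Gfrerer and J. V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, *J. Math. Anal. Appl.*, 508 (2022), 125895.

[11] G. Li, B. S. Mordukhovich, T. T. A. Nghia and T. S. Pham, Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates, *Math. Program.*, 168 (2018), 313–346.

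[12] B. S. Mordukhovich and W. Ouyang, Higher-order metric subregularity and its applications, *J. Global Optim.*, 63 (2015), 777–795.

[13] N. N. Nekhoroshev, Stable lower estimates for smooth mappings and for gradients of smooth functions, *Math. USSR-Sb.*, 19 (1973), 425–467.

[14] W. Ouyang and L. Li, Hölder strong metric subregularity and its applications to convergence analysis of inexact Newton methods, *J. Ind. Manag. Optim.*, 17 (2021), 169–184.

[15] S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.*, 5 (1980), 43–62.

[16] T. Roubal, Anisotropic higher-order semiregularity of degenerate generalized equations, preprint, 2026, arXiv:2607.29114.

[17] Y. Yomdin, $C^k$-resolution of semialgebraic mappings. Addendum to "Volume growth and entropy", *Israel J. Math.*, 57 (1987), 301–317.
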